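# The energy cost of tracking accuracy in valve-controlled parallel–serial hydraulic manipulators: an exact law in the stiff-oil limit

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how tracking accuracy and energy efficiency conflict in the hydraulic manipulator model of Petrović and Mattila, in the limit of a large oil bulk modulus $\beta$. The valves are ideal four-way valves with equal supply and return notches. The task has no dwell periods and lies strictly within the force and flow capacity of the actuators. Chamber pressures may pass the line pressures by a fixed margin, and an inertia-weighted position error is limited to $\varepsilon$.

For $\beta^{-2}\ll\varepsilon\ll\beta^{-2/3}$, the least valve loss over all control signals is
$$J_0+\frac{\Lambda+o(1)}{\beta\sqrt\varepsilon}.$$
Here $J_0$ is the loss of fully open valves, and $\Lambda$ is a sum of one integral per actuator. A switching feedback attains $\Lambda$ arbitrarily closely while keeping the pressure and error limits. Under a force-margin condition, if $\beta^2\varepsilon$ stays below an explicit threshold, no controller saves energy over conventional throttling, to leading order. Finally, if a moving actuator needs a force that the line pressures do not produce directly, no circuit that meters each chamber to finitely many pressure lines improves the order $1/(\beta\sqrt\varepsilon)$.

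## 1. Introduction

Model-based control has made heavy-duty hydraulic manipulators accurate. Virtual decomposition control (VDC) [2] does so one subsystem at a time. Petrović and Mattila [1] derived explicit actuator forces for parallel–serial manipulators, with actuator masses included, and used them in a VDC law with a stability proof. Robust control [3] and modular closed-chain dynamics [4] have been developed further since.

Accurate valve-controlled manipulators turn much of their input energy into heat. The survey [5] names control performance and energy efficiency as the two main challenges of the field and discusses the contradiction between them. Independent metering reduces the loss [6], and it has been combined with VDC [7].

A different remedy is to switch chambers between pressure lines and let an inertia smooth the motion. This is the principle of hydraulic switching converters [8, 9, 10] and of digital cylinders [11, 12]. Raising the pressure of a volume $V$ by $\Delta p$ from a line at the final pressure is known to cost $V\Delta p^2/(2\beta)$ [13]. Soft switching reduces transition losses [14], and predictive control has been used to balance energy against tracking error numerically [15].

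These works assess particular circuits and controllers. They do not determine the least loss compatible with a given accuracy. A rough estimate for pulse-width modulation suggests a loss proportional to $\varepsilon^{-1/2}$, but it says nothing about partial openings, irregular switching or cooperation between joints.

The stability proofs in [1, 3] assume that chamber pressures stay between the return and supply pressures. It is shown below that this assumption alone forces the full throttling loss. The orifice equations of [1], however, also describe reverse flow. Once a small pressure margin is allowed, the same model has much more efficient motions.

*The contribution of this paper is an asymptotically exact relation between accuracy and valve loss for this class of manipulators.* All results are for large $\beta$ and small $\varepsilon$, and there are three of them.

**1)** For $\beta^{-2}\ll\varepsilon\ll\beta^{-2/3}$, the least loss over all valve signals is found together with its leading constant, and a feedback law approaches it. This requires ideal valves with equal notches and a task within their capacity, without dwell periods. The constant is exact for an inertia-weighted error limit. For any other norm of the error, the order is exact.

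**2)** For the same valves, and under a margin condition on the forces, there is a tolerance of order $\beta^{-2}$ below which nothing can be saved to leading order. This threshold does not depend on valve size. Below it, the controller of [1] is asymptotically energy-optimal whenever it tracks exactly under its pressure assumption.

**3)** The order of the lower bound persists for independent metering, digital valves, several pressure lines and variable line pressures of bounded rate. It requires a moving actuator whose force differs from those produced directly by the lines. Valves between chambers are excluded.

The lower bound in **1)** uses the transition-cost method of Modica and Mortola [16], in the two-scale form developed in [17, 18], and a one-sided Landau–Hörmander inequality [19]. The switching curves are of the type used in boundary control of electrical converters [20]. The forms of these tools needed here are proved in the appendices.

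Section 2 states the model and the problem, and Section 3 analyses the loss of one actuator. Section 4 forms the control action. Section 5 contains the main theorems, and Section 6 lists the steps of the control law. A numerical example, a discussion and conclusions follow in Sections 7–9. All proofs are deferred to the appendices.

## 2. Mathematical foundations and preliminaries

### 2.1. Manipulator dynamics

Let $x\in\mathbb R^n$ collect the piston positions of all revolute and prismatic segments. In free motion, the force expressions of [1] give the piston forces as
$$f=H(x)\,\ddot x+h(x,\dot x).\tag{1}$$
Away from the dead centres of the closed loops, the inertia matrix $H$ is smooth and positive definite. The term $h$ contains gravity, velocity terms and friction, and is taken to be locally Lipschitz. No other property of the mechanism is used.

The actuator index $j$ is omitted when one actuator is considered. The index $i\in\{a,b\}$ denotes its chambers.

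### 2.2. Pressure dynamics and valve loss

An actuator has areas $A_a,A_b$, stroke $s$ and chamber volumes $V_a=A_ax$, $V_b=A_b(s-x)$. The supply and return pressures $p_s>p_r>0$ are constant. The valve opening is scaled to $u\in[-1,1]$, and
$$u_\pm=\max(\pm u,0),\qquad u_0=1-u_+-u_-,\qquad \upsilon(\alpha)=\operatorname{sign}(\alpha)\sqrt{|\alpha|}.$$

**Assumption 1.** At each work port, the supply and return notches have the same flow coefficient. In the notation of [1], $c_{p1}=c_{n1}=c_a$ and $c_{p2}=c_{n2}=c_b$.

The values $c_a,c_b>0$ may differ. In the variables
$$z_a=p_a-p_r,\qquad z_b=p_s-p_b,\qquad P=p_s-p_r,\tag{2}$$
the continuity and orifice equations of [1] take the same form for both chambers:
$$\frac{V_i}{\beta}\dot z_i=Q_i^+-Q_i^--A_i\dot x,\qquad Q_i^+=c_iu_+\upsilon(P-z_i),\qquad Q_i^-=c_iu_-\upsilon(z_i).\tag{3}$$
With $F^+=A_ap_s-A_bp_r$ and $F^-=A_ap_r-A_bp_s$, the piston force is
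$$f=F^-+\sum_iA_iz_i=F^+-\sum_iA_i(P-z_i).\tag{4}$$

The right side of Eq. (3) is non-increasing in $z_i$. Solutions are therefore unique forward in time and depend continuously on the data. For given volumes, Eq. (3) is unchanged by $(z_i,u,\dot x)\mapsto(P-z_i,-u,-\dot x)$. This *mirror symmetry* reduces retraction to extension.

The power dissipated in one valve, and the total loss, are
$$D=\sum_i\left[Q_i^+(P-z_i)+Q_i^-z_i\right]\ge0,\qquad J=\sum_{j=1}^n\int_0^{t_f}D_j\,dt.\tag{5}$$

For a piston velocity $v$, put
$$r_i=\frac{A_iv}{c_i},\quad\delta_i=r_i|r_i|,\quad R=\sum_i\frac{A_i^3}{c_i^2},\quad z_i^+(v)=P-\delta_i,\quad z_i^-(v)=-\delta_i.\tag{6}$$
Thus $\delta_i$ is the pressure drop over a fully open notch. The points $z^\pm$ are the steady states for $u=\pm1$, and the forces there are $F^\pm-Rv|v|$.

### 2.3. Task and admissible motions

**Assumption 2.** The desired trajectory $x_d\in C^3[0,t_f]$ avoids the cylinder ends and the dead centres. Each component of $v_d=\dot x_d$ has finitely many zeros.

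These zeros divide $[0,t_f]$ into closed *extension* and *retraction strokes* of each actuator. Let $f_d$ be the force given by Eq. (1) along $x_d$. The force reserves are
$$g^+=F^+-Rv_d|v_d|-f_d,\qquad g^-=f_d-F^-+Rv_d|v_d|.\tag{7}$$

Fix a pressure margin $\varpi>0$ such that $p_r-\varpi$ is above the cavitation limit. The requirement $p_r-\varpi\le p_i\le p_s+\varpi$ reads $z\in\mathcal Z=[-\varpi,P+\varpi]^2$.

**Assumption 3.** Along the desired trajectory, every actuator has $g^+>0$, $g^->0$ and $|\delta_i|<\varpi$.

Let $e=x-x_d$ and $y=H(x_d)\,e$. Fix continuous weights $\mu_j(t)>0$.

**Definition 1.** A solution of Eqs. (1)–(4) with measurable valve signals is *admissible* if $e(0)=\dot e(0)=0$, every actuator has $z\in\mathcal Z$ at all times, and
$$|y_j(t)|\le\mu_j(t)\,\varepsilon\qquad\text{for all }j,t.\tag{8}$$
The infimum of $J$ over admissible motions is denoted by $J^*(\beta,\varepsilon)$.

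The initial pressures are free, and the signals need not be causal. For $n=1$ and $\mu=H(x_d)$, Eq. (8) is $|e|\le\varepsilon$.

The positive constants $C$ and $c$, and those in $O(\cdot)$, may depend on the fixed data. They never depend on $\beta$, $\varepsilon$ or the particular motion.

**Lemma 1.** *For small $\varepsilon$, on every interval $[0,t_1]$ on which a motion is admissible,*
$$|\ddot x|\le C,\qquad|\dot e|+|\dot y|\le C\sqrt\varepsilon,\qquad\ddot y=f-f_d+O(\sqrt\varepsilon).\tag{9}$$
*Of the hydraulic circuit, only the boundedness of the pressures is needed.*

## 3. Energy balance of a generic actuator

### 3.1. Throttling loss and open-valve loss

Two reference losses are
$$J_{\rm thr}=\sum_j\int_0^{t_f}\left[(F^+-f_d)(v_d)_++(f_d-F^-)(v_d)_-\right]dt,\qquad J_0=\sum_j\int_0^{t_f}R|v_d|^3dt,\tag{10}$$
where $(v)_\pm=\max(\pm v,0)$. The first does not depend on the valves. The second decreases with the square of the valve size. Assumption 3 gives $J_0<J_{\rm thr}$.

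The excess over $J_0$ is measured with
$$B(\xi,r)=|\xi|^3-3r|r|\,\xi+2|r|^3,\tag{11}$$
which is $|\xi|^3$ minus its tangent at $r$. Hence $B\ge0$, with equality only for $\xi=r$. Define
$$E(z,u,v)=\sum_ic_i\left[u_+B\big(\upsilon(P-z_i),r_i\big)+u_-B\big(-\upsilon(z_i),r_i\big)+u_0B(0,r_i)\right].\tag{12}$$
For $v\ne0$, this non-negative function vanishes only at $(z^+,1)$ and $(z^-,-1)$.

**Lemma 2.** *Let Assumptions 1 and 2 hold, and let $\varepsilon$ be small. For every admissible motion, the net energy taken from the pressure lines is*
$$\int_0^{t_f}f_d^Tv_d\,dt+J+O(\beta^{-1}+\sqrt\varepsilon).\tag{13}$$
*On an extension stroke $I$ of one actuator,*
$$\int_ID\,dt=\int_I(F^+-f_d)v_d\,dt+P\int_I(Q_a^-+Q_b^-)\,dt+O(\beta^{-1}+\sqrt\varepsilon).\tag{14}$$
*Moreover,*
$$J=J_0+\sum_j\int_0^{t_f}E(z,u,\dot x)\,dt+O(\beta^{-1}+\varepsilon).\tag{15}$$

If $p_r<p_i<p_s$, then $Q_i^\pm\ge0$. Equation (14) and its mirror image give the following.

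**Corollary 1.** *Every admissible motion that obeys the pressure assumption of [1] has $J\ge J_{\rm thr}-C(\beta^{-1}+\sqrt\varepsilon)$.*

### 3.2. Cost of reversing the valve

Freeze $x$ and $v$, with $|\delta_i|<\varpi$. In the fast time $\tau=\beta t$, Eq. (3) becomes
$$V_i\frac{dz_i}{d\tau}=c_i\left[u_+\upsilon(P-z_i)-u_-\upsilon(z_i)-r_i\right].\tag{16}$$

**Definition 2.** An *upward reversal* is a step function $U^+:[0,\infty)\to[-1,1]$, with finitely many steps and final value $1$, whose response from $z^-$ stays in the interior of $\mathcal Z$. A *downward reversal* $U^-$ is defined in the same way, with initial state $z^+$ and final value $-1$. The *cost* of a reversal is $\int_0^\infty E\,d\tau$. The infima of these costs are $\sigma^+$ and $\sigma^-$, and $\sigma(x,v)=\sigma^++\sigma^-$.

The constants $U^\pm\equiv\pm1$ are always reversals, and are called *plain*. The number $\sigma$ involves one cylinder and its valve only.

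A *relaxed input* to Eq. (16) is a measurable pair $u_\pm\ge0$ with $u_++u_-\le1$. Its cost is also computed from Eq. (12). Distances between pressure states use the maximum norm.

**Lemma 3.** *Let $v\ne0$ and $|\delta_i|<\varpi$.*

*a) With $\sigma_{\rm plain}$ denoting the total cost of the two plain reversals,*
$$\tfrac12(V_a+V_b)P^2\le\sigma\le\sigma_{\rm plain}\le\sum_iV_iP\,(P+2|\delta_i|).\tag{17}$$

*b) Let $v>0$ and let $\varrho$ be small. Suppose that a relaxed trajectory on a finite interval stays in $\mathcal Z$ and has $z_i(0)\le z_i^+$. If it starts within $\varrho$ of $z^\mp$ and ends within $\varrho$ of $z^\pm$, its cost is at least $\sigma^\pm-C\sqrt\varrho$. The constant may depend on $(x,v)$, but not on $\varrho$ or the duration.*

Lemmas 1 and 2 are proved in Appendix A, and Lemma 3 in Appendix B.

## 4. Forming the control action

For each actuator, choose a *reversal table*. This is a partition of $[0,t_f]$ into finitely many intervals, with one pair $U^\pm$ per interval. The pair must consist of reversals at $(x_d(t),v_d(t))$ for all $t$ in the closure of that interval. Its total cost at time $t$ is denoted by $\hat\sigma(t)$. The plain reversals form a table with one entry.

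Fix $\gamma\in(0,1)$. Each actuator has a mode, $+$ or $-$, and starts in mode $+$ with $u=1$. The mode changes at the first instant at which
$$\begin{aligned}
+\to-:&\qquad y+\frac{\dot y|\dot y|}{2g^-}\ge(1-\gamma)\mu\varepsilon,\\[2pt]
-\to+:&\qquad y+\frac{\dot y|\dot y|}{2g^+}\le-(1-\gamma)\mu\varepsilon.
\end{aligned}\tag{18}$$
After a change to mode $\pm$ at time $t_k$, and until the next change, the valve signal is
$$u(t)=U^\pm\big(\beta(t-t_k)\big),\tag{19}$$
with the table entry taken at $t_k$. The law uses no pressure or acceleration measurement.

## 5. Energy and accuracy analysis

Define
$$\nu_j=\frac14\sqrt{\frac{g_j^+g_j^-}{\mu_j\,(g_j^++g_j^-)}},\qquad\Lambda=\sum_{j=1}^n\int_0^{t_f}\sigma_j(x_{dj},v_{dj})\,\nu_j\,dt.\tag{20}$$
The proof shows that $\nu_j/\sqrt\varepsilon$ is the optimal switching frequency of actuator $j$, and that each cycle costs $\sigma_j/\beta$.

**Theorem 4.** *Let Assumptions 1–3 hold, and let $\beta$ and $\varepsilon$ vary so that*
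$$\beta^2\varepsilon\to\infty,\qquad\beta^2\varepsilon^3\to0.\tag{21}$$
*Then $0<\Lambda<\infty$, and*
$$\boxed{\;J^*(\beta,\varepsilon)=J_0+\frac{\Lambda+o(1)}{\beta\sqrt\varepsilon}\;}\tag{22}$$
*Fix $\gamma$, the reversal tables and initial pressure states in the interior of $\mathcal Z$. Started with $e=\dot e=0$, the feedback (18)–(19) eventually produces an admissible motion with finitely many mode changes, and*
$$\limsup\ \beta\sqrt\varepsilon\,(J-J_0)\le\frac1{\sqrt{1-\gamma}}\sum_j\int_0^{t_f}\hat\sigma_j\nu_j\,dt.\tag{23}$$
*The right side can be made arbitrarily close to $\Lambda$.*

The range (21) includes tolerances of order $1/\beta$, which is the order of the static compression of the oil.

**Corollary 2.** *Under the same conditions, plain reversals attain $\Lambda$ within the factor $2(1+2\varpi/P)/\sqrt{1-\gamma}$. If Eq. (8) is replaced by $\|e\|\le\varepsilon$ in any fixed norm, the least loss exceeds $J_0$ by an amount between two positive multiples of $1/(\beta\sqrt\varepsilon)$.*

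The first statement follows from Eq. (17). For the second, the new constraint lies between the constraints (8) with tolerances $c\varepsilon$ and $C\varepsilon$.

The next theorem treats tighter tolerances. Put $A=A_a+A_b$, $\ell=\min(x_d,s-x_d)$, $\kappa=\max(c_a^2/c_b^2,\,c_b^2/c_a^2)$ and
$$m=(1+\kappa)A\varpi\,\frac{s-\ell}{\ell},\qquad G=\begin{cases}f_d-F^--m&\text{on extension strokes},\\ F^+-f_d-m&\text{on retraction strokes}.\end{cases}\tag{24}$$

**Theorem 5.** *Let Assumptions 1 and 2 hold, and let $G>0$ on every stroke of every actuator. Fix*
$$0<\eta<\eta_*=\min_j\ \inf_{t:\,v_d\ne0}\ \frac{\ell^2G^3}{108\,\mu A^2v_d^2}.\tag{25}$$
*For large $\beta$ and $\varepsilon\le\eta/\beta^2$, every admissible motion has $J\ge J_{\rm thr}-C/\beta$. Every motion with $x\equiv x_d$ and $p_r<p_i<p_s$ has $J=J_{\rm thr}+O(1/\beta)$.*

The last statement covers the controller of [1], started without error, provided that its pressure assumption holds and the valves do not saturate.

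The third theorem allows other hardware. A *metering circuit* connects each chamber only to finitely many lines, with pressures $P_k(t)$. The flow through each connection is any integrable function directed from higher to lower pressure. The continuity equations are unchanged, and $J$ is the integral of the sum of flow times pressure drop.

**Theorem 6.** *Let Assumption 2 hold. Consider a metering circuit in which all pressures lie in $[0,\bar p]$ and the line pressures are $K$-Lipschitz in time. Suppose that one actuator satisfies, on an interval $I$ of positive length,*
$$|v_d|\ge v_0>0,\qquad|f_d-A_aP_k+A_bP_l|\ge d_0>0\quad\text{for all }k,l.\tag{26}$$
*For all sufficiently large $\beta$ and small $\varepsilon$, every motion with $e(0)=\dot e(0)=0$ that satisfies Eq. (8) has*
$$J\ge\frac{c}{1+\beta\sqrt\varepsilon}.\tag{27}$$
*The constant and the thresholds depend only on the manipulator, the task, the weights, $\bar p$, $K$, $|I|$, $v_0$ and $d_0$. They do not depend on the number, size or speed of the valves.*

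The three theorems are proved in Appendices C, D and E.

## 6. Systematic formulation of the control law

Before the motion, the force expressions of [1] are evaluated along $x_d$. They give $f_d$ and $H(x_d)$, and hence the reserves (7). Assumption 3 is then checked. It concerns the desired trajectory only, so nothing is assumed about closed-loop pressures.

Next, a reversal table is chosen for each actuator. For extension, the plain upward reversal is optimal by Appendix B, so only the downward one can be improved. For retraction, the roles are exchanged.

During the motion, $y$ and $\dot y$ are computed from measured positions and velocities. Each actuator tests its own condition (18) and applies Eq. (19). The actuators share information only through $y$ and $\dot y$.

## 7. Numerical example

The leading terms are evaluated here at one operating point. This is not a simulation.

The line pressures of 185 bar and 10 bar, and the valve rating of 100 l/min at 35 bar per notch, are taken from [1]. The other values are illustrative. The cylinder has an 80 mm bore, a 45 mm rod and a 0.5 m stroke, and is at mid-stroke. Further, $\beta=1.4$ GPa, $H=\mu=4\cdot10^4$ kg, $v_d=0.1$ m/s, $f_d=20$ kN and $\varpi=10$ bar.

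These values give $g^+=67.4$ kN and $g^-=80.7$ kN. By Eq. (17), $\sigma/\beta$ lies between about 231 J and 476 J.

| Operation | Cycle frequency | Valve loss |
|---|---|---|
| Conventional throttling | – | 6.96 kW |
| Optimum, $\varepsilon=0.5$ mm | 10.7 Hz | 2.7–5.3 kW |
| Optimum, $\varepsilon=1$ mm | 7.6 Hz | 2.0–3.8 kW |
| Fully open valve | – | 0.21 kW |

At this point, the threshold $\eta_*/\beta^2$ of Theorem 5 is about 2.4 µm.

## 8. Discussion

In the range of Theorem 4, halving the loss above $J_0$ requires a four times larger tolerance. The saving comes from phases in which the moving load draws oil from the return line and pushes oil into the supply line. Both lines must therefore accept reverse flow, as they do in the model.

The lower bounds remain valid with any spool dynamics, since $u$ may be read as the actual spool position. Attainment uses the instantaneous valve and exact rigid-body model of [1]. The optimal force alternates over nearly its whole range. Structural vibration, fatigue and leakage are outside the model, and they may limit practical use of the feedback.

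Several questions remain open. No rate is given for the term $o(1)$, and $\eta_*$ is not claimed to be sharp. The exact loss for a fixed $\beta^2\varepsilon\ge\eta_*$ is not determined. The number $\sigma$ is defined by a planar optimal control problem and is explicit only within the bounds (17). Theorem 6 does not cover cross-port valves, pump-controlled cylinders, hydraulic transformers or fluid inertance.

## 9. Conclusions

For the model of [1] with stiff oil, and under Assumptions 1–3, the least valve loss at tolerance $\varepsilon$ is $J_0+(\Lambda+o(1))/(\beta\sqrt\varepsilon)$ in the range (21). The constant splits into one term per actuator, and a switching feedback approaches it with the four-way valves already in the model.

Under the force margin of Theorem 5, tolerances below a threshold of order $\beta^{-2}$ make the full throttling loss unavoidable. Under condition (26), other metering circuits cannot improve the order of the law.

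## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Equation (8) gives $|e|\le C\varepsilon$. As long as $|\dot e|\le1$, Eq. (1) and the pressure bounds give $|\ddot e|\le C$.

For $t\le\sqrt\varepsilon$, the condition $\dot e(0)=0$ then gives $|\dot e(t)|\le C\sqrt\varepsilon$. For later $t$, Taylor's formula on $[t-\sqrt\varepsilon,t]$ gives the same bound. Thus $|\dot e|$ never reaches $1$ when $\varepsilon$ is small.

Finally, $\ddot y=H(x_d)\ddot e+O(\sqrt\varepsilon)$. Subtracting Eq. (1) along $x_d$ from Eq. (1) along $x$ gives the last estimate. ∎

**Proof of Lemma 2.** Let $\chi$ be continuous, and let $\varphi(t)$ be uniformly bounded and uniformly Lipschitz. Equation (3) and integration by parts give, on any interval,
$$\int\varphi\,\chi(z_i)\,(Q_i^+-Q_i^--A_i\dot x)\,dt=\frac1\beta\int\varphi V_i\,\chi(z_i)\dot z_i\,dt=O(1/\beta).\tag{A.1}$$
Lemma 1 and another integration by parts give, for each actuator,
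$$\int(f\dot x-f_dv_d)\,dt=\int\ddot y\,v_d\,dt+O(\sqrt\varepsilon)=O(\sqrt\varepsilon).\tag{A.2}$$

The power taken from the lines is
$$p_s(Q_a^++Q_b^-)-p_r(Q_a^-+Q_b^+)=D+p_a(Q_a^+-Q_a^-)-p_b(Q_b^+-Q_b^-).$$
Equations (A.1) and (A.2) now give Eq. (13).

Next, write
$$D=\sum_i\left[(Q_i^+-Q_i^-)(P-z_i)+PQ_i^-\right].$$
Equation (14) follows from Eqs. (4), (A.1) and (A.2).

With $v=\dot x$, expanding Eq. (12) gives
$$D=R|\dot x|^3+E+3\sum_i\delta_i\,(Q_i^+-Q_i^--A_i\dot x).$$
Since $\ddot x$ is bounded, $\delta_i$ is uniformly Lipschitz in time. The last sum therefore integrates to $O(1/\beta)$. Also,
$$|\dot x|^3=|v_d|^3+3v_d|v_d|\,\dot e+O(\varepsilon),$$
and the middle term integrates by parts to $O(\varepsilon)$. This proves Eq. (15). ∎

## Appendix B. Proof of Lemma 3

Three elementary facts are used here and in Appendix C. On bounded sets, the difference quotients of $\upsilon$ have a positive lower bound. The function $E$ is Hölder continuous in $z$ with exponent $1/2$. Finally, convexity gives $B(\xi,r)\le3(\xi|\xi|-r|r|)(\xi-r)$, so that
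$$E(z,\pm1,v)\le C\,|z-z^\pm(v)|.\tag{B.1}$$
By mirror symmetry, let $v>0$. Write $r=r_i$.

**Plain reversals.** Each $z_i$ moves monotonically to its target. Let $\zeta\in(0,P]$ be the remaining distance, and put $\xi=\sqrt{r^2+\zeta}$ and $\xi'=\upsilon(r^2-\zeta)$. Changing the variable from $\tau$ to $\zeta$, chamber $i$ contributes $V_i\int_0^Pk_\pm\,d\zeta$ to the cost, where
$$k_+=\frac{B(\xi,r)}{\xi-r}=\zeta+r(\xi-r)\ge\zeta,\qquad k_-=\frac{B(\xi',r)}{r-\xi'}.$$
If $\zeta\le r^2$, then $k_++k_-=2\zeta+r(\xi-\xi')\le2\zeta+2r^2$. If $\zeta>r^2$, then
$$k_++k_-=2\zeta+2r^2+\frac{2r^3}{\xi+|\xi'|}-\frac{2r^3}{r+|\xi'|}\le2\zeta+2r^2.$$
Integration gives the upper bound in Eq. (17).

**Upward passages.** For $z_i\in[z_i^-,z_i^+]$, we have $-\upsilon(z_i)\le r$. Hence every relaxed input gives
$$V_i\frac{dz_i}{d\tau}\le c_iu_+(\xi-r),\qquad\zeta=z_i^+-z_i.$$
Extend $k_+$ by zero outside $[0,P]$. Then $k_+V_i\,dz_i/d\tau$ never exceeds the $i$-th term of $E$. An upward passage as in part b) therefore costs at least
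$$\sum_iV_i\int_\varrho^{P-\varrho}k_+\,d\zeta.$$
Letting $\varrho\to0$ shows that the plain upward reversal is optimal. This proves the upward case of part b). Since $k_+\ge\zeta$, it also gives the lower bound in Eq. (17).

**Downward passages.** Let $z$ be a downward trajectory as in part b), with cost $\mathcal C$. It may be assumed that $\mathcal C\le\sigma^-$. Since $B(0,r)>0$, this gives $\int u_0\,d\tau\le C$.

Let $\hat z$ be the response to the same input from $z^+$. The right side of Eq. (16) is non-positive for $z_i\ge z_i^+$. Comparison gives $z_i\le\hat z_i\le z_i^+$, so $\hat z$ stays in $\mathcal Z$. Furthermore,
$$0\le\hat z_i-z_i\le\varrho\exp\Big(-c\int_0^\tau(u_++u_-)\Big)\le C\varrho\,e^{-c\tau}.$$
By Hölder continuity, $\hat z$ costs at most $\mathcal C+C\sqrt\varrho$. It ends within $2\varrho$ of $z^-$.

To move this trajectory into the interior, take $\lambda>0$. Replace $(u_+,u_-)$ by $(u_++\lambda,u_-)/(1+\lambda)$ and stretch time by $1+\lambda$. In the original time variable, this adds the term
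$$\lambda c_i\left[\upsilon(P-z_i)-r\right]$$
to Eq. (16). The new response satisfies $\hat z_i\le\tilde z_i\le z_i^+$.

Suppose that $\tilde z_i=-\varpi$ at some instant. Then $\hat z_i=-\varpi$ there as well. Near that instant, the added term makes $\tilde z_i-\hat z_i$ strictly increasing. The difference would thus be negative just before, which is impossible. So $\tilde z$ stays in the interior of $\mathcal Z$. As $\lambda\to0$, its endpoint and cost tend to those of $\hat z$.

Step functions with values in $\{-1,0,1\}$ are weak-* dense among relaxed inputs. The dynamics and cost are affine in $(u_+,u_-)$. By the Arzelà–Ascoli theorem and uniqueness, weak-* convergence of inputs gives uniform convergence of responses and convergence of costs.

There is therefore a step input whose response from $z^+$ stays in the interior, ends within $3\varrho$ of $z^-$, and costs at most $\mathcal C+C\sqrt\varrho$. Continue it with $u=-1$. Each $z_i$ then approaches $z_i^-$ monotonically and exponentially, at a further cost of at most $C\varrho$ by Eq. (B.1). The result is a downward reversal, so $\sigma^-\le\mathcal C+C\sqrt\varrho$. ∎

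## Appendix C. Proof of Theorem 4

Put $\omega=\beta\sqrt\varepsilon$. Condition (21) gives $\omega\to\infty$, $\varepsilon\to0$ and $\beta^{-1}+\varepsilon=o(1/\omega)$. By Eq. (15), it suffices to estimate $\omega\int E\,dt$ for each actuator.

A reversal at $(x,v)$ remains a reversal at nearby parameters, and its cost is continuous in them. Indeed, on a bounded interval this is continuous dependence. After the last step, the response is monotone and the cost decays exponentially by Eq. (B.1).

Hence $\sigma(t)=\sigma(x_d(t),v_d(t))$ is bounded and upper semicontinuous. With Eq. (17), this gives $0<\Lambda<\infty$.

Define
$$w=2\sqrt{\frac{\mu g^+g^-}{g^++g^-}},\qquad\text{so that}\qquad\frac{w^2}{2g^+}+\frac{w^2}{2g^-}=2\mu,\qquad\frac{2w}{g^+}+\frac{2w}{g^-}=\frac1\nu.\tag{C.1}$$

### C.1. Lower bound

Take a sequence of admissible motions satisfying condition (21). Fix an actuator and $t_0\in(0,t_f)$ with $v_d(t_0)\ne0$. By symmetry, let $v_d(t_0)>0$. Coefficients without an argument are evaluated on the desired trajectory at $t_0$.

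For fixed $L>0$, let $I=[t_0,t_0+L\sqrt\varepsilon]$. The local claim is
$$\liminf\ \beta\int_IE\,dt\ge\sigma\,(\nu L-2).\tag{C.2}$$
It may be assumed that $\nu L>2$. Passing to a subsequence, it may also be assumed that the lower limit is a finite limit.

**Step 1: a one-sided pressure bound.** On a fixed neighbourhood of $t_0$, the velocity $\dot x$ has a positive lower bound. Fix $\lambda>0$. Whenever $z_i\ge z_i^+(\dot x)+\lambda$ there, Eq. (3) gives $\dot z_i\le-c(\lambda)\beta$ for every $u$. The function $z_i^+(\dot x(t))$ is uniformly Lipschitz. Since $\lambda$ is arbitrary, $z_i\le z_i^++o(1)$ on $I$.

**Step 2: the cost of passages.** Fix a small $\varrho$. Outside the closed $\varrho$-neighbourhoods of $z^+$ and $z^-$, eventually $E\ge c(\varrho)>0$ on $I$. The time spent outside them is therefore at most $C(\varrho)/\beta$.

Call a subinterval of $I$ a *passage* if $z$ starts in one neighbourhood, ends in the other, and lies in neither in between. Since $|\dot z|\le C\beta$, a passage lasts at least $c/\beta$. The number of passages is thus bounded.

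Along a further subsequence, their number and directions are fixed, and their locations converge in the variable $\theta=(t-t_0)/\sqrt\varepsilon$. In fast time, their durations converge, their states converge uniformly, and their inputs converge weak-*. Each limit is a relaxed trajectory of Eq. (16), and the costs converge.

By Step 1, Lemma 3b applies to these limits. If there are at least $N$ passages in each direction, the left side of Eq. (C.2) is at least $N(\sigma-C\sqrt\varrho)$.

**Step 3: the number of passages.** By Lemma 1, the functions $y(t_0+\theta\sqrt\varepsilon)/\varepsilon$ have a subsequence converging in $C^1[0,L]$. Its limit $Y$ satisfies $|Y|\le\mu$.

The time estimate of Step 2 holds for every smaller radius, and $1/\beta=o(\sqrt\varepsilon)$. Between passages, only one neighbourhood is visited. By Eq. (9), $Y''$ is therefore a step function with values $g^+$ and $-g^-$. Each jump is the limit location of a passage in the same direction.

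On $[1/(2\nu),\,L-1/(2\nu)]$, we have $|Y'|\le w$. Indeed, if $Y'(\theta)>w$, then $-g^-\le Y''\le g^+$ gives
$$Y(\theta+w/g^-)-Y(\theta-w/g^+)>\frac{w^2}{2g^-}+\frac{w^2}{2g^+}=2\mu,$$
which is impossible. The case $Y'<-w$ is symmetric.

Within this interval, an arc with $Y''=\pm g^\pm$ has length at most $2w/g^\pm$. By Eq. (C.1), every subinterval longer than $1/\nu$ then contains a jump in each direction. Hence $N\ge\nu L-2$. Letting $\varrho\to0$ proves Eq. (C.2).

**Step 4: integration over the task.** Fubini's theorem gives
$$\omega\int_0^{t_f}E\,dt\ge\frac1L\int_0^{t_f-L\sqrt\varepsilon}\Big(\beta\int_{t_0}^{t_0+L\sqrt\varepsilon}E\,dt\Big)dt_0.$$
Equation (C.2) holds for almost every $t_0$. Fatou's lemma, followed by $L\to\infty$, yields
$$\liminf\ \omega\int_0^{t_f}E\,dt\ge\int_0^{t_f}\sigma\nu\,dt.$$
Summation over the actuators proves the lower bound in Eq. (22).

### C.2. Analysis of the feedback

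Consider the maximal initial interval on which the closed-loop motion exists and is admissible. Lemma 1 holds there, so each actuator can be treated separately. All estimates below refer to this interval and are uniform over the phases between mode changes.

Put $\bar\mu=(1-\gamma)\mu$, $\bar w=\sqrt{1-\gamma}\,w$, $Y=y/\varepsilon$ and $W=\dot y/\sqrt\varepsilon$. By Eq. (C.1), a fixed $\lambda>0$ can be chosen such that
$$\frac{(\bar w+\lambda)^2}{2g^\pm}<2\bar\mu\qquad\text{on }[0,t_f].\tag{C.3}$$

Suppose that a phase of mode $+$ begins at $t_k>0$ with
$$|z-z^-(\dot x)|\le\frac1\omega,\qquad-\bar w-\lambda\le W\le0,\qquad Y=-\bar\mu+\frac{W^2}{2g^+}.\tag{C.4}$$
It will be shown that the phase ends with the mirror image of Eq. (C.4).

**Pressures.** Fix $\tau_1$ beyond the last step of every table entry. On $[t_k,t_k+\tau_1/\beta]$, continuous dependence shows that $z$ follows the frozen response to $U^+$ up to $o(1)$. It therefore stays away from the boundary of $\mathcal Z$.

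After the last step, $u=1$. Each $z_i$ then moves towards the interior value $z_i^+(\dot x)$, and
$$\frac d{dt}|z_i-z_i^+(\dot x)|\le-c\beta\,|z_i-z_i^+(\dot x)|+C.\tag{C.5}$$
Thus the pressure limits hold strictly throughout the phase.

Over a duration $O(\sqrt\varepsilon)$, Eqs. (B.1) and (C.5) bound the part of $\beta\int E\,dt$ after $t_k+\tau_1/\beta$ by $Ce^{-c\tau_1}+o(1)$. Since $\tau_1$ is arbitrary, $\beta\int E\,dt$ over such a phase is at most the cost of $U^+$ plus $o(1)$.

**Motion.** Put $\theta=(t-t_k)/\sqrt\varepsilon$. On bounded $\theta$-intervals within the phase, Eqs. (9) and (C.5) give
$$\int|Y''-g^+|\,d\theta\le C/\omega+o(1)=o(1).$$
Hence $(Y,W)$ follows the parabola in Eq. (C.4) up to $o(1)$, with $W$ increasing at the rate $g^+$. On that parabola, the switching function in Eq. (18) is
$$Y+\frac{W|W|}{2g^-}-\bar\mu=\frac{W^2}{2g^+}+\frac{W|W|}{2g^-}-2\bar\mu.$$
By Eqs. (C.1) and (C.3), it is negative for $-\bar w-\lambda\le W<\bar w$ and positive for $W>\bar w$.

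The phase therefore ends with $W=\bar w+o(1)$, after the time
$$\sqrt\varepsilon\left(\frac{\bar w-W(t_k)}{g^+}+o(1)\right).\tag{C.6}$$
This time lies between $c\sqrt\varepsilon$ and $C\sqrt\varepsilon$. During the phase, Eq. (C.3) gives $|Y|\le\bar\mu+o(1)<\mu$.

At the end, the switching condition holds with equality. Equation (C.5) also gives, eventually,
$$|z-z^+(\dot x)|\le Ce^{-c\omega}+C/\beta\le1/\omega.$$
These facts are the mirror image of Eq. (C.4). Phases of mode $-$ are treated symmetrically.

**Induction and total loss.** The first phase has $u=1$ and follows $Y=W^2/(2g^+)$ from the origin, up to $o(1)$. It ends with $W=\bar w/\sqrt2+o(1)$, which starts the induction.

All limits thus hold with a margin, and mode changes cannot accumulate. The maximal interval is therefore $[0,t_f]$.

From the third phase on, Eqs. (C.1) and (C.6) show that two consecutive phases last
$$\sqrt\varepsilon\left(\frac{\sqrt{1-\gamma}}{\nu}+o(1)\right).$$
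They contribute at most $(\hat\sigma+o(1))/\beta$ to $\int E\,dt$. The initial and final phases, and the pairs that cross a boundary of the table, contribute $O(1/\beta)$ in total. Since $\hat\sigma\nu$ is piecewise continuous, convergence of Riemann sums proves Eq. (23).

**Choice of the tables.** Since $\sigma(t)$ is bounded and upper semicontinuous, there is a continuous $\bar\sigma>\sigma$ with $\int(\bar\sigma-\sigma)\nu\,dt$ arbitrarily small. At each $t$, choose a pair of reversals of total cost below $\bar\sigma(t)$. The same pair has this property near $t$.

Compactness gives a finite table with $\hat\sigma\le\bar\sigma$. Taking $\gamma$ small brings the right side of Eq. (23) arbitrarily close to $\Lambda$. This proves the upper bound in Eq. (22). ∎

## Appendix D. Proof of Theorem 5

It suffices to take $\varepsilon=\eta/\beta^2$ and one extension stroke $I$. By Eq. (14), the lower bound follows from
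$$\int_I(Q_a^-+Q_b^-)\,dt\ge-C/\beta.\tag{D.1}$$

Let $N_i=\max(-Q_i^+,0)$. It vanishes unless $z_i>P$, and in that case $Q_i^-\ge0$. Since $\dot x\ge-C/\beta$ on $I$, Eq. (3) gives, almost everywhere,
$$N_i\le\frac C\beta-\frac{V_i}\beta\frac d{dt}(z_i-P)_+.$$
Thus $\int_IN_i\,dt=O(1/\beta)$. It remains to bound the integral of $\Sigma=\sum_i(Q_i^-+N_i)$ from below.

The function $\Sigma$ can be negative only when $z$ lies in
$$\mathcal B=\{z\in\mathcal Z:\ c_a^2z_a+c_b^2z_b\le0\}.$$
On $\mathcal B$, we have $z_i\le\kappa\varpi$, and so $f\le F^-+\kappa A\varpi<f_d-G$. Every visit to $\mathcal B$ therefore lies in a component of
$$\{t\in I:\ f<f_d-G/3\}.$$

On such a component, $\ddot y\le-G/3+o(1)$. If a function has second derivative at most $-d$ on an interval of length $T$, its midpoint value exceeds the mean of its endpoint values by at least $dT^2/8$. Equation (8) first shows that the component has length $O(1/\beta)$. The coefficients are then constant on it up to $o(1)$, and the same argument gives
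$$\beta T\le\sqrt{48\mu\eta/G}+o(1).\tag{D.2}$$

Take a component that contains a visit to $\mathcal B$. Let $t_1$ be its left endpoint and $t_2$ the last visit. Equation (3) and integration by parts give
$$\beta\int_{t_1}^{t_2}\Sigma\,dt\ge\sum_iV_i\,[z_i(t_1)-z_i(t_2)]-Av_d\,\beta T-o(1),\tag{D.3}$$
where the volumes are evaluated at $x_d(t_1)$. If $t_1$ is the left endpoint of $I$, the right side is at least $-C$.

Otherwise $f(t_1)=f_d-G/3$, so $\sum_iA_iz_i(t_1)=2G/3+m$. Also,
$$\sum_iA_iz_i(t_2)\le\kappa A\varpi,\qquad z_i(t_1)-z_i(t_2)\ge-(1+\kappa)\varpi.$$
The two ratios $V_i/A_i$ are $\ell$ and $s-\ell$. Consequently,
$$\sum_iV_i\,[z_i(t_1)-z_i(t_2)]\ge\ell\left(\tfrac23G+m-\kappa A\varpi\right)-(s-2\ell)(1+\kappa)A\varpi\ge\tfrac23\ell G.$$
Equations (25) and (D.2) give
$$Av_d\,\beta T\le\tfrac23\ell G\sqrt{\eta/\eta_*}+o(1).$$
The right side of Eq. (D.3) is therefore positive for large $\beta$, uniformly over these components. Outside the intervals $[t_1,t_2]$, we have $\Sigma\ge0$. This proves Eq. (D.1).

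Now let $x\equiv x_d$ and $0<z_i<P$. If $u\ge0$, then $Q_i^-=0$. If $u<0$, then $Q_i^+=0$ and $Q_i^-\ge0$. In the latter case, Eqs. (3) and (4) give, on $I$,
$$\sum_i\frac{A_i}{V_i}Q_i^-\le-\frac{\dot f_d}{\beta}.$$
Since $f_d$ is Lipschitz, $Q_i^-=O(1/\beta)$. Equation (14) and its mirror image give $J=J_{\rm thr}+O(1/\beta)$. ∎

## Appendix E. Proof of Theorem 6

All integrals are over $I$ unless indicated. Put
$$d(t,p)=\min_k|p-P_k(t)|,\qquad d_i(t)=d(t,p_i(t)),\qquad\tilde J=J+1/\beta.$$
The net inflow of chamber $i$ is $Q_i=\dot V_i+V_i\dot p_i/\beta$. Every connection to that chamber has a pressure drop of at least $d_i$. Hence $\int d_i|Q_i|\,dt\le J$.

Let $\Phi(t,p)=\int_0^pd(t,\alpha)\,d\alpha$. This function is $K\bar p$-Lipschitz in $t$, so that
$$d_i\dot p_i=\frac d{dt}\Phi(t,p_i)+O(1)$$
almost everywhere. Integration by parts gives $\int V_id_i\dot p_i\,dt=O(1)$. Therefore $\left|\int d_i\dot V_i\,dt\right|\le C\tilde J$.

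By Lemma 1, $\dot V_i$ has constant sign on $I$ and $c\le|\dot V_i|\le C$. Using the expression for $Q_i$ once more,
$$\int d_i\,dt\le C\tilde J,\qquad\int d_i|\dot p_i|\,dt\le C\beta\tilde J.$$
Since $|\dot d_i|\le|\dot p_i|+K$, the function $\psi=d_a^2+d_b^2$ satisfies, for large $\beta$,
$$\int\psi\,dt\le C\tilde J,\qquad\int|\dot\psi|\,dt\le C\beta\tilde J.\tag{E.1}$$

Divide $I$ into windows $I'$ of length $L\sqrt\varepsilon$, discarding a remainder. By Eq. (9), the mean of $f-f_d$ on a window has modulus at most $C/L+C\sqrt\varepsilon$. Fix $L$ large enough that this is below $d_0/2$ for small $\varepsilon$.

Every window then contains an instant with $|f-f_d|\le d_0/2$. By Eq. (26), $A_ad_a+A_bd_b\ge d_0/2$ at that instant. It follows that
$$c\le\max_{I'}\psi\le\frac1{L\sqrt\varepsilon}\int_{I'}\psi\,dt+\int_{I'}|\dot\psi|\,dt.$$
There are at least $c/\sqrt\varepsilon$ windows. Summing and applying Eq. (E.1) gives
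$$c\le(1+\beta\sqrt\varepsilon)\,\tilde J=(1+\beta\sqrt\varepsilon)\,J+\beta^{-1}+\sqrt\varepsilon.$$
For large $\beta$ and small $\varepsilon$, the last two terms sum to less than $c/2$. This proves Eq. (27). ∎
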